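\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lim}{\mathcal{L}}

\begin{document}

\title[Bounded overlap and $\varepsilon$-freeness]{Fermionic models with bounded overlap, mixed $q$-Gaussian systems and the distance to $\varepsilon$-freeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu and Shen obtained mixed $q$-Gaussian systems, and in particular $\varepsilon$-free semicircular families, from SYK models on overlapping sets of Majorana fermions. We study how close the limit can come to such a system when any two Hamiltonians share at most $a$ fermions. The Hamiltonians are otherwise arbitrary, and closeness is measured in the Biane--Voiculescu distance. For a finite system with all $|q_{i,i}|<1$, join $i$ to $j$ when $|q_{i,j}|<1$. One edge forces a distance of at least $c\,2^{-a}$. A path on four vertices forces a positive distance independent of $a$. For $\varepsilon$-free semicircular families, such a path is the only obstruction to the distance tending to zero: the order $2^{-a}$ is attained for stars, and the distance decays exponentially for a triangle. Thus three free semicircular variables can be approximated by limits of models with bounded overlap, and four cannot.
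\end{abstract}

\maketitle

\section{Introduction}

The Sachdev--Ye--Kitaev (SYK) model \cite{SY93,Ki15} is a random Hamiltonian built from Majorana fermions, that is, self-adjoint operators with $\psi_r\psi_t+\psi_t\psi_r=2\delta_{r,t}$. For a finite set $R\subset\N$, let $\Psi_R$ be the product of the $\psi_r$, $r\in R$, in increasing order. For a finite set $A$, let $\Cl(A)$ be the algebra spanned by the $\Psi_R$ with $R\subset A$. It carries the trace given by $\tr(1)=1$ and $\tr(\Psi_R)=0$ for $R\ne\emptyset$. The SYK Hamiltonian of interaction length $r$ on $A$ is
$$
H=(\sqrt{-1})^{\lfloor r/2\rfloor}\binom{|A|}{r}^{-1/2}\sum_{R\subset A,\ |R|=r}J_R\Psi_R,
$$
with independent standard Gaussian coefficients $J_R$. Feng, Tian and Wei \cite{FTW19} showed that $q$-Gaussian laws arise as its spectral limits. Pluma and Speicher \cite{PS22} obtained $q$-Gaussian systems from independent copies.

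Liu and Shen \cite{LS26} placed independent SYK Hamiltonians on different sets $A_{i,n}$ of size $n$, with interaction lengths $r_{i,n}=o(n)$ of fixed parities. By \cite[Theorem 1.2]{LS26}, they converge in distribution to the mixed $q$-Gaussian system with
\begin{equation}\label{eq:LS}
q_{i,j}=(-1)^{r_{i,n}r_{j,n}}e^{-2\lambda_{i,j}},\qquad
\lambda_{i,j}=\lim_{n\to\infty}\frac{r_{i,n}r_{j,n}}{n^2}\,|A_{i,n}\cap A_{j,n}|,
\end{equation}
whenever these limits exist in $[0,\infty]$. When $q_{i,i}=0$ and $q_{i,j}=\varepsilon_{i,j}\in\{0,1\}$ for $i\neq j$, the system is a semicircular family that is $\varepsilon$-free in the sense of M\l otkowski \cite{Ml04}. We call this the \emph{$\varepsilon$-free case}.

The $\varepsilon$-free model written down in \cite{LS26} has overlaps proportional to $n$, but \eqref{eq:LS} allows much smaller ones. Let $a_n\to\infty$ with $a_n=o(n)$. Give each free pair its own $a_n$ common fermions, and take even interaction lengths $r_{i,n}\sim na_n^{-1/4}$. The limit is again $\varepsilon$-free. If the overlap stays bounded, however, then $r_{i,n}=o(n)$ forces $q_{i,j}=\pm1$. Longer interactions behave differently, as \cite[Example 4.6]{LS26} shows with one common fermion, and one could also give up the SYK form altogether.

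\medskip
{\bf Question:} How close to a mixed $q$-Gaussian system can one get with Hamiltonians that share a bounded number of fermions?
\medskip

A \emph{model with overlap at most $a$} is a sequence of tuples $(H_{1,n},\dots,H_{k,n})$ of random self-adjoint elements $H_{i,n}\in\Cl(A_{i,n})$, where the $A_{i,n}$ are deterministic finite sets and
$$|A_{i,n}\cap A_{j,n}|\le a\qquad(i\ne j).$$
We ask only that the coefficients have finite moments. They may be dependent or deterministic, and there is no condition on interaction lengths, parities or the sizes $|A_{i,n}|$. Let $\Lim_a$ be the class of tuples $x=(x_1,\dots,x_k)$ of bounded self-adjoint elements of a tracial von Neumann algebra which are limits in distribution of such models, with respect to $\E\tr$.

The Biane--Voiculescu distance $W_2(x,y)$ \cite{BV01} is the infimum of $(\sum_i\|x_i'-y_i'\|_2^2)^{1/2}$ over all tuples $x',y'$ in a common tracial von Neumann algebra that have the distributions of $x$ and $y$. Throughout, $Q=(q_{i,j})$ is a symmetric $k\times k$ matrix with
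\begin{equation}\label{eq:standing}
q_{i,j}\in[-1,1],\qquad |q_{i,i}|<1,
\end{equation}
and $s=(s_1,\dots,s_k)$ is the associated mixed $q$-Gaussian system. Put
$$\Delta_Q(a)=\inf_{x\in\Lim_a}W_2(x,s).$$
Let $G_Q$ be the graph on $[k]=\{1,\dots,k\}$ in which $i\neq j$ are adjacent when $|q_{i,j}|<1$. In the $\varepsilon$-free case its edges are the free pairs.

\begin{theorem}\label{thm:edge}
Assume \eqref{eq:standing} and $|q_{1,2}|<1$. Let $\rho$ be an upper bound for the densities of $s_1$ and $s_2$. Then, for all $a\ge0$,
$$\Delta_Q(a)\ge\frac{1-|q_{1,2}|}{6144\,\rho}\,2^{-a}.$$
In particular, if random self-adjoint elements $H_{i,n}\in\Cl(A_{i,n})$ converge in distribution to $s$, then $|A_{i,n}\cap A_{j,n}|\to\infty$ for every edge $\{i,j\}$ of $G_Q$.
\end{theorem}

So the divergence of the overlap, which is all that the Liu--Shen model needs for $\varepsilon$-freeness, is needed by every model. With four variables there is a much stronger obstruction.

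\begin{theorem}\label{thm:gap}
Assume \eqref{eq:standing} and $|q_{1,2}|,|q_{2,3}|,|q_{3,4}|<1$. There is $c>0$, depending only on $(q_{i,j})_{i,j\le4}$, such that $\Delta_Q(a)\ge c$ for all $a\ge 0$.
\end{theorem}

A connected graph that contains no path on four vertices, induced or not, is a star or a triangle. Here a single vertex and a single edge count as stars. We construct models for both shapes, which gives the following classification.

\begin{theorem}\label{thm:class}
There are absolute constants $c,C,\kappa>0$ such that the following holds in the $\varepsilon$-free case, for all $a\ge0$, whenever $G_Q$ has at least one edge.
\begin{enumerate}
\item If every component of $G_Q$ is a star, then $c\,2^{-a}\le\Delta_Q(a)\le\sqrt{2k}\,2^{-a}$.
\item If every component is a star or a triangle, then $c\,2^{-a}\le\Delta_Q(a)\le C\sqrt k\,2^{-\kappa a}$.
\item If some component is neither a star nor a triangle, then $\Delta_Q(a)\ge c$.
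\end{enumerate}
In particular, for $k$ free semicircular variables, $\Delta_Q(a)\to0$ if and only if $k\le3$.
\end{theorem}

The upper bounds use Hamiltonians designed for the purpose, which are not of SYK form. We obtain $\kappa=1/38400$ and do not determine the best exponent for a triangle.

Earlier work concerns particular ensembles. The tensor models of Morampudi and Laumann \cite{ML19} and of Charlesworth and Collins \cite{CC21} become $\varepsilon$-free as the dimensions of the shared legs grow. Caspers and Chen \cite{CC26} and Davis \cite{Da26} constructed strongly convergent models for $q$-Gaussian and mixed $q$-Gaussian systems, with no constraint on overlaps. Corrections to freeness have been computed for random matrix product unitaries \cite{DDHTP25} and for a random system coupled to one qubit \cite{ADMR25}. Theorems \ref{thm:edge} and \ref{thm:gap} apply to all ensembles at once. Their proofs use averaged four-point functions, which Zanardi \cite{Za23} studied as a measure of noncommutativity between two algebras.

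The closest result on $W_2$ is due to Gangbo, Jekel, Nam and Shlyakhtenko \cite[Proposition 1.7]{GJNS22}: a $W_2$-limit of finite-dimensional laws generates an approximately finite-dimensional algebra. In particular, convergence in $W_2$ is stronger than convergence in distribution, which is why Theorem \ref{thm:gap} is compatible with \eqref{eq:LS}. Their obstruction does not apply to $\Lim_a$, where the large-system limit has already been taken. Indeed, by Theorem \ref{thm:class}, bounded overlap suffices to approximate the semicircular generators of $L(\mathbb F_2)$ and $L(\mathbb F_3)$.

The remaining sections are arranged as follows.

Section 2 contains the facts on mixed $q$-Gaussian systems that we need.

Section 3 treats models with bounded overlap and proves Theorems \ref{thm:edge} and \ref{thm:gap}.

Section 4 gives the constructions for stars and triangles and proves Theorem \ref{thm:class}.

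Section 5 proves the two longer lemmas, Lemmas \ref{lem:decay} and \ref{lem:bad}, and ends with some questions.

\section{Mixed $q$-Gaussian systems}

Let $\F$ be the $Q$-Fock space of Bo\.zejko and Speicher \cite{BS94} over an orthonormal basis $e_1,\dots,e_k$, with null vectors divided out, and let $\Omega$ be the vacuum. The creation operators satisfy
$$l_i^*l_j-q_{i,j}l_jl_i^*=\delta_{i,j},\qquad l_i^*\Omega=0,$$
and $s_i=l_i+l_i^*$. Two elementary tensors in the $e_i$ are orthogonal unless every letter occurs equally often in both. Let $P^i_n$ be the projection onto the closed span of the tensors in which $e_i$ occurs exactly $n$ times.

We use the Wick formula in the following form. The vacuum expectation of a word in the $l_i$ and $l_i^*$ is a sum over the pair partitions in which every block joins a letter $l_i^*$ to a letter $l_i$ on its right. We call $i$ the colour of that block. The weight of a partition is the product of one factor $q_{i,j}$ for each crossing between blocks of colours $i$ and $j$. Hence a moment of the $s_i$ is the total weight of all pair partitions that join equal letters; see also \cite[Section 2]{LS26}. The vacuum state $\tau$ is a trace on $W^*(s)$, and it is faithful because $\Omega$ is cyclic. For a tuple $x$ and $I\subset[k]$, we write $x_I=(x_i)_{i\in I}$.

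\begin{lemma}\label{lem:shift}
Let $q=q_{i,i}$ and $[m]_q=(1-q^m)/(1-q)$. Then $l_i$ is unitarily equivalent to $b\otimes1$, where $b$ is the weighted shift $b\xi_m=[m+1]_q^{1/2}\xi_{m+1}$ on an orthonormal basis $(\xi_m)_{m\ge0}$.
\end{lemma}

\begin{proof}
The span $\F_m$ of the tensors of length $m$ is finite-dimensional, so
$\F_m=(\F_m\cap\ker l_i^*)\oplus l_i\F_{m-1}$.
Thus the vectors $l_i^m\xi$, with $\xi\in\ker l_i^*$ homogeneous, span a dense subspace. For such $\xi$ we have $l_i^*l_i^m\xi=[m]_q\,l_i^{m-1}\xi$. Therefore
$\langle l_i^m\xi,l_i^{m'}\xi'\rangle=\delta_{m,m'}[1]_q\cdots[m]_q\langle\xi,\xi'\rangle$, which gives the equivalence.
\end{proof}

In particular, $s_i$ is bounded. The vector $\xi_0$ is cyclic for $b+b^*$, and its spectral measure is the $q$-Gaussian law, which has a bounded density \cite{BKS97}.

\begin{lemma}\label{lem:cross}
Let $I,J\subset[k]$ be disjoint, $i\in I$ and $j\in J$. For $g\in W^*(s_I)$ and $h\in W^*(s_J)$ we have, with $0^0=1$,
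$$|\tau(g^*h^*gh)|\le\sum_{n,m\ge0}|q_{i,j}|^{nm}\,\|P_n^ig\Omega\|^2\,\|P_m^jh\Omega\|^2.$$
\end{lemma}

\begin{proof}
For $\mathbf n=(n_r)_{r\in I}$, let $P_{\mathbf n}$ project onto the span of the tensors with $n_r$ letters $e_r$ for each $r\in I$ and no other letters. Define $P_{\mathbf m}$ similarly for $J$. We claim that, for monomials $g,g'$ in $s_I$ and $h,h'$ in $s_J$,
\begin{equation}\label{eq:cross}
\tau(g'^*h'^*gh)=\sum_{\mathbf n,\mathbf m}\Big(\prod_{r\in I,\,t\in J}q_{r,t}^{\,n_rm_t}\Big)
\langle P_{\mathbf n}g\Omega,g'\Omega\rangle\langle P_{\mathbf m}h\Omega,h'\Omega\rangle.
\end{equation}
A pairing that contributes to the left side consists of a pairing of $g'^*g$ and a pairing of $h'^*h$. A block of the first crosses a block of the second exactly when the former joins $g'^*$ to $g$ and the latter joins $h'^*$ to $h$. If there are $n_r$ and $m_t$ such blocks of colours $r$ and $t$, these crossings give the product in \eqref{eq:cross}.

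Now expand $g'^*g$ into words in creation and annihilation operators. A pairing with $n_r$ joining blocks of colour $r$ belongs to a word in which the part coming from $g$ has $n_r$ more letters $l_r$ than letters $l_r^*$. So the total weight of the pairings of $g'^*g$ with given $\mathbf n$ is $\langle P_{\mathbf n}g\Omega,g'\Omega\rangle$. The same holds for $h'^*h$, and \eqref{eq:cross} follows.

Both sides of \eqref{eq:cross} are $\|\cdot\|_2$-continuous on bounded sets. By linearity and Kaplansky's density theorem, the identity holds on the von Neumann algebras. Take $g'=g$ and $h'=h$, and bound the product by $|q_{i,j}|^{n_im_j}$.
\end{proof}

The last fact concerns random products. Suppose that $k=4$, and fix $\theta\in(0,1]$ with $\theta\|s_i\|\le1$ for all $i$. Put $w_i=\exp(\sqrt{-1}\,\theta s_i)$. An \emph{$\{i,j\}$-step} is a random unitary that equals $1$ with probability $1/2$ and each of $w_i^{\pm1},w_j^{\pm1}$ with probability $1/8$.

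\begin{lemma}\label{lem:decay}
Assume $|q_{1,2}|,|q_{2,3}|,|q_{3,4}|<1$. Let $g_L$ be a product of $L$ $\{1,2\}$-steps and $h_M$ a product of $M$ $\{3,4\}$-steps, all steps being independent. There are $C_0,c_0>0$, depending only on $Q$ and $\theta$, such that
$$\E\,|\tau(g_L^*h_M^*g_Lh_M)|\le C_0e^{-c_0\min(L,M)}.$$
\end{lemma}

The proof is in Section \ref{sec:decay}.

\section{Models with bounded overlap}

The only property of the models that we use is that a product can be reordered at the price of a bounded number of terms.

\begin{lemma}\label{lem:exchange}
Let $x\in\Lim_a$ and $\delta>W_2(x,s)$. Let $I,J\subset[k]$ be disjoint, and put $D=2^{|I||J|a+1}$. There is a tracial von Neumann algebra $(\M,\tau)$ containing copies of $x$ and $s$ with $\|x_i-s_i\|_2\le\delta$ for all $i$, and there are maps $\gamma_\alpha:W^*(x_I)\to\M$ and $\beta_\alpha:W^*(x_J)\to\M$, $\alpha\in[D]$, such that
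\begin{gather*}
uv=\sum_{\alpha}\beta_\alpha(v)\gamma_\alpha(u),\qquad
\sum_\alpha\|\gamma_\alpha(u)\|_2^2=\|u\|_2^2,\\
\|\beta_\alpha(v)\|\le\|v\|,\qquad\|\beta_\alpha(v)\|_2\le\|v\|_2
\end{gather*}
for all $u\in W^*(x_I)$ and $v\in W^*(x_J)$.
\end{lemma}

\begin{proof}
Let $(H_{i,n})$ be a model for $x$. Fix $T>\max_i\|x_i\|$, and let $f$ be the nearest-point map of $\mathbb R$ onto $[-T,T]$. For $2m\ge p\geq 1$ we have $|t-f(t)|^p\le T^{p-2m}t^{2m}$, so
$$\limsup_n\E\tr|H_{i,n}-f(H_{i,n})|^p\le T^p(\|x_i\|/T)^{2m}.$$
The right side tends to $0$ as $m\to\infty$. By H\"older's inequality, $(f(H_{i,n}))$ is also a model for $x$. We may therefore assume that the model is uniformly bounded.

Put $A=\bigcup_{i\in I}A_{i,n}$ and $B=\bigcup_{j\in J}A_{j,n}$, so that $|A\cap B|\le|I||J|a$. Every $u\in\Cl(A)$ has an orthogonal decomposition
$$u=\sum_{S\subset A\cap B}\ \sum_{e\in\{0,1\}}\Psi_S\,u_{S,e},$$
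where $u_{S,e}\in\Cl(A\setminus B)$ has parity $e$. The element $u_{S,e}$ is the even or odd part of the conditional expectation of $\Psi_S^*u$ onto $\Cl(A\setminus B)$, so $\|u_{S,e}\|\le\|u\|$. Let $\vartheta$ be the automorphism sending every $\psi_r$ to $-\psi_r$. For $v\in\Cl(B)$ we have $u_{S,e}v=\vartheta^e(v)u_{S,e}$. Hence
$$\gamma_{S,e}(u)=u_{S,e},\qquad\beta_{S,e}(v)=\Psi_S\vartheta^e(v)$$
have the stated properties on $\Cl(A)$ and $\Cl(B)$. Add zero maps so that there are exactly $D$ pairs.

Apply these maps pointwise to bounded random elements. They are contractions in both norms, so they pass to the tracial ultraproduct over $n$, in which the sequences $(H_{i,n})_n$ give a copy of $x$. Finally, take an algebra containing copies of $x$ and $s$ at distance at most $\delta$. Let $\M$ be its free product with the ultraproduct, amalgamated over $W^*(x)$.
\end{proof}

We also use Connes' joint distribution argument \cite{Co76}. For normal $y,z\in\M$, left multiplication by $y$ commutes with right multiplication by $z$ on $L^2(\M)$. Their joint spectral measure $\nu$ at the vector $1$ satisfies, for bounded Borel functions $f,g$,
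\begin{equation}\label{eq:joint}
\tau(f(y)g(z))=\int f(\xi)g(\eta)\,d\nu,\qquad
\|f(y)-f(z)\|_2^2=\int|f(\xi)-f(\eta)|^2\,d\nu.
\end{equation}

\subsection{Two variables}

\begin{proof}[Proof of Theorem \ref{thm:edge}]
Let $x\in\Lim_a$ and $\delta>W_2(x,s)$. Apply Lemma \ref{lem:exchange} with $I=\{1\}$ and $J=\{2\}$, so that $D=2^{a+1}$.

Divide $\mathbb R$ into intervals $I_r$ of length $6\delta$. Let $p_r$ and $\hat p_r$ be the corresponding spectral projections of $x_1$ and $s_1$. A uniformly random translate of this partition separates two points $\xi,\eta$ with probability at most $|\xi-\eta|/(6\delta)$. By \eqref{eq:joint}, we can choose the translate so that $\sum_r\tau(\hat p_rp_r)\ge5/6$. Choose spectral projections $p'_t$ of $x_2$ and $\hat p'_t$ of $s_2$ in the same way, and put
$$X=\sum_r\hat p_rp_r,\qquad Y=\sum_tp'_t\hat p'_t.$$
Since $\|X\|_2^2=\tau(X)$, we have $\|1-X\|_2^2=1-\tau(X)\le1/6$, and likewise for $Y$. Hence
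\begin{equation}\label{eq:half}
|\tau(XY)|=\big|\tau(X)+\tau(Y)-1+\tau((1-X)(1-Y))\big|\ge\tfrac12.
\end{equation}

Put $z_{r,t}=\hat p'_t\hat p_r$ and
$$\Theta=\sum_{r,t}\|z_{r,t}\|_4^4=\sum_{r,t}\tau(\hat p_r\hat p'_t\hat p_r\hat p'_t).$$
Then $\tau(XY)=\sum_{r,t}\tau(z_{r,t}\,p_rp'_t)$. For $\lambda>0$, write $z_{r,t}=z^-_{r,t}+z^+_{r,t}$, where $z^-_{r,t}=z_{r,t}1_{[0,\lambda]}(|z_{r,t}|)$. We have $\sum\|z^+_{r,t}\|_2^2\le\Theta/\lambda^2$ and $\sum\|p_rp'_t\|_2^2=1$. So the terms $z^+_{r,t}$ contribute at most $\sqrt\Theta/\lambda$ to $|\tau(XY)|$. Since $z^-_{r,t}=\hat p'_tz^-_{r,t}\hat p_r$, Lemma \ref{lem:exchange} bounds the remaining contribution by
\begin{align*}
\lambda\sum_{\alpha,r,t}\|\hat p_r\beta_\alpha(p'_t)\|_2\,\|\gamma_\alpha(p_r)\hat p'_t\|_2
&\le\lambda\Big(\sum_{\alpha,t}\|\beta_\alpha(p'_t)\|_2^2\Big)^{1/2}\Big(\sum_{\alpha,r}\|\gamma_\alpha(p_r)\|_2^2\Big)^{1/2}\\
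&\le\lambda\sqrt D.
\end{align*}
Taking $\lambda=(\Theta/D)^{1/4}$ and using \eqref{eq:half}, we obtain
\begin{equation}\label{eq:Theta}
\Theta\ge\frac1{256D}.
\end{equation}

We now bound $\Theta$ from above. Let $\mu$ be the law of $s_1$, and identify the closure of $W^*(s_1)\Omega$ with $L^2(\mu)$. On this space $P_n^1$ is the projection onto one unit vector $\phi_n$, a multiple of $e_1^{\otimes n}$. Thus
$$b_n:=\sum_r\|P_n^1\hat p_r\Omega\|^2=\sum_r\Big|\int_{I_r}\phi_n\,d\mu\Big|^2\le\max_r\mu(I_r)\le6\rho\delta,$$
and $\sum_nb_n=1$. The numbers $b'_m=\sum_t\|P_m^2\hat p'_t\Omega\|^2$ have the same two properties. Apply Lemma \ref{lem:cross} and separate the terms with $m=0$:
$$\Theta\le\sum_{n,m}|q_{1,2}|^{nm}b_nb'_m\le b'_0+\sum_n|q_{1,2}|^nb_n\le\frac{12\rho\delta}{1-|q_{1,2}|}.$$
Together with \eqref{eq:Theta}, this is the stated bound. For the last assertion of the theorem, apply the bound to the pair $(s_i,s_j)$ along any subsequence with bounded overlap.
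\end{proof}

\subsection{Four variables}

For Theorem \ref{thm:gap} we replace spectral projections by long random products. The next inequality is the double Cauchy--Schwarz argument familiar from discrepancy estimates.

\begin{lemma}\label{lem:box}
In the setting of Lemma \ref{lem:exchange}, let $(\hat U,U)$ and $(\hat V,V)$ be independent pairs of random unitaries in $\M$ that take finitely many values, with $U\in W^*(x_I)$ and $V\in W^*(x_J)$. Let primes denote independent copies, and put $g=\hat U'^*\hat U$ and $h=\hat V'\hat V^*$. Then
$$|\E\,\tau(\hat U^*UV\hat V^*)|^4\le D^2\,\E\,\tau(g^*h^*gh).$$
\end{lemma}

\begin{proof}
Write $\E_U$ and $\E_V$ for the expectations over the two pairs, and let $T_\alpha=\E_V[\hat V^*\hat U^*\beta_\alpha(V)]$. Then
$$\Lambda:=\E\,\tau(\hat U^*UV\hat V^*)=\sum_\alpha\E_U\,\tau(T_\alpha\gamma_\alpha(U)).$$
By the Cauchy--Schwarz inequality,
\begin{align*}
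|\Lambda|^2\le\sum_\alpha\E_U\|T_\alpha\|_2^2
&=\sum_\alpha\E_{V,V'}\,\tau\big(\beta_\alpha(V')^*\,\E_U[\hat Uh\hat U^*]\,\beta_\alpha(V)\big)\\
&\le D\,\E_{V,V'}\big\|\E_U[\hat Uh\hat U^*]\big\|_2.
\end{align*}
Square this inequality and use $\E_{V,V'}\|\E_U[\hat Uh\hat U^*]\|_2^2=\E\,\tau(g^*h^*gh)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Discarding variables does not increase $W_2$, so we may assume $k=4$. Let $x\in\Lim_a$ and $\delta>W_2(x,s)$. Apply Lemma \ref{lem:exchange} with $I=\{1,2\}$ and $J=\{3,4\}$.

Let $\hat u$ be a $\{1,2\}$-step. Let $u$ be given by the same random choice, with $x_i$ in place of $s_i$. Define $(\hat v,v)$ from a $\{3,4\}$-step in the same way. Consider the operators
$$S\xi=\E[\hat u^*\xi u],\qquad T\xi=\E[v\xi\hat v^*]$$
on $L^2(\M)$. The steps are symmetric and equal $1$ with probability $1/2$, so $0\le S,T\le1$. By \eqref{eq:joint},
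\begin{equation}\label{eq:energy}
\langle(1-S)1,1\rangle=\tfrac12\E\|u-\hat u\|_2^2\le\delta^2,
\end{equation}
and the same holds for $T$.

We have $S^L1=\E[\hat U^*U]$ and $T^M1=\E[V\hat V^*]$, where $(\hat U,U)$ is a product of $L$ independent copies of $(\hat u,u)$ and $(\hat V,V)$ is a product of $M$ independent copies of $(\hat v,v)$. By symmetry of the steps, the unitaries $g,h$ of Lemma \ref{lem:box} are distributed as $g_{2L},h_{2M}$. Lemma \ref{lem:decay} gives
\begin{equation}\label{eq:LM}
|\tau((S^L1)(T^M1))|\le C_0^{1/4}\sqrt D\,e^{-c_0\min(L,M)/2}.
\end{equation}
The overlap affects the prefactor here, but not the rate.

Choose $\zeta\in(0,1)$, depending only on $c_0$, with $2\zeta\log(2e/\zeta)<c_0(1-\zeta)/2$. Let
$$f_N(\lambda)=\sum_{0\le j\le\zeta N}\binom Nj(1-\lambda)^j\lambda^{N-j},\qquad
X_N=f_N(S)1,\qquad Y_N=f_N(T)1.$$
Every monomial of $f_N$ has degree at least $(1-\zeta)N$. The absolute values of its coefficients add up to at most $\sum_{j\le\zeta N}\binom Nj2^j\le(2e/\zeta)^{\zeta N}$. By \eqref{eq:LM} and the choice of $\zeta$, we have $\tau(X_NY_N)\to0$ as $N\to\infty$.

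On the other hand, $0\le f_N\le1$ on $[0,1]$, and $f_N\to1$ on $(1-\zeta,1]$ by the law of large numbers. By \eqref{eq:energy}, the spectral measure of $S$ at the vector $1$ gives mass at most $\delta^2/\zeta$ to $[0,1-\zeta]$. Hence $\|X_N\|_2\le1$ and $\limsup_N\|1-X_N\|_2\le\delta/\sqrt\zeta$, and likewise for $Y_N$. Therefore
$$1=\lim_{N\to\infty}|1-\tau(X_NY_N)|\le2\delta/\sqrt\zeta.$$
This proves $\Delta_Q(a)\ge\sqrt\zeta/2$ for every $a$.
\end{proof}

\section{$\varepsilon$-free independence with bounded overlap}

In this section we are in the $\varepsilon$-free case, and all Hamiltonians are even. Let $F:[0,1]\to[-2,2]$ be the quantile function of the semicircular law. A change of variables gives
\begin{equation}\label{eq:F}
\int_0^1F'(t)^2\,dt=\int_{-2}^2\frac{2\pi}{\sqrt{4-y^2}}\,dy=2\pi^2.
\end{equation}

\subsection{Stars}

An even self-adjoint operator on $a$ fermions has at most $2^{a/2}$ distinct eigenvalues. To obtain $2^a$ eigenvalues, we pair each shared fermion with a private one. The idea comes from superdense coding \cite{BW92}.

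\begin{proposition}\label{prop:star}
If $G_Q$ is a star with $m\ge0$ leaves, there is an even model with overlap at most $a$ whose limit $x$ satisfies $W_2(x,s)\le\sqrt{2m}\,2^{-a}$.
\end{proposition}

\begin{proof}
Label the centre $0$ and the leaves $1,\dots,m$. Then $s_1,\dots,s_m$ are classically independent, and $s_0$ is free from the algebra they generate. Divide $[-2,2]$ into $2^a$ intervals of equal semicircular mass. Let $f$ be the step function whose value on each interval is the mean of the semicircular law there. An interval of length $h$ has Poincar\'e constant $h^2/\pi^2$. Applying this to $F$ with $h=2^{-a}$ and using \eqref{eq:F}, we get $\|s_j-f(s_j)\|_2^2\le2\cdot4^{-a}$. It is therefore enough to find a model for $(s_0,f(s_1),\dots,f(s_m))$.

Take distinct fermions $\psi_{j,r}$ and $\chi_{j,r}$ for $j\in[m]$ and $r\in[a]$. Let $A_j$ index the $2a$ fermions with first subscript $j$. Let $A_0$ index $n>ma$ fermions, among them all the $\psi_{j,r}$ and none of the $\chi_{j,r}$. The operators $Z_{j,r}=\sqrt{-1}\,\psi_{j,r}\chi_{j,r}$ commute and are independent uniform signs under $\tr$. Let $H_j$ be a function of $Z_{j,1},\dots,Z_{j,a}$ that takes each value of $f$ once. With independent standard Gaussian variables $J_R$, put
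$$H_0=2^{-(n-1)/2}\sum_{R\subset A_0,\ |R|\text{ even}}J_R\Gamma_R,\qquad\Gamma_R=(\sqrt{-1})^{|R|/2}\Psi_R.$$

For $z$ in the group $\mathcal Z$ generated by the $Z_{j,r}$, let $T(z)\subset A_0$ index the fermions $\psi_{j,r}$ that occur in $z$. Then $T(z)\ne A_0$, and $T(z)=\emptyset$ only for $z=1$. We have
$$\Gamma_R^2=1,\qquad\Gamma_R\Gamma_{R'}=(-1)^{|R\cap R'|}\Gamma_{R'}\Gamma_R,\qquad
\Gamma_Rz=(-1)^{|R\cap T(z)|}z\Gamma_R.$$
Let $z_1,\dots,z_p\in\mathcal Z$. For a block $v=(r,t)$ of a pair partition of $[p]$, put $z_v=z_r\cdots z_{t-1}$. The Gaussian Wick formula shows that $\E\tr(H_0z_1\cdots H_0z_p)$ equals
$$\tr(z_1\cdots z_p)\sum_{\pi}\E\Big[\prod_{\{v,v'\}\subset\pi\text{ crossing}}(-1)^{|R_v\cap R_{v'}|}\prod_{v\in\pi}(-1)^{|R_v\cap T(z_v)|}\Big].$$
Here $\pi$ runs over the pair partitions of $[p]$, and the $R_v$ are independent uniform even subsets of $A_0$.

For fixed $T\subset A_0$, the mean of $(-1)^{|R_v\cap T|}$ is $1$ if $T\in\{\emptyset,A_0\}$ and $0$ otherwise. If $v$ crosses another block, average over $R_v$ first. The relevant $T$ is then uniform on $2^{n-1}$ sets, so the term of $\pi$ is at most $2^{2-n}$ in absolute value. If $\pi$ is noncrossing, its term is $1$ when all $z_v=1$ and is $0$ otherwise. Thus the moment tends to
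$$\tr(z_1\cdots z_p)\cdot\#\{\pi\text{ noncrossing}:z_v=1\text{ for all }v\in\pi\}.$$
By the moment-cumulant formula \cite[Lecture 14]{NS06}, this is the corresponding moment for a standard semicircular element free from $\mathcal Z$. Since $H_1,\dots,H_m$ lie in the span of $\mathcal Z$, the model has the required limit.
\end{proof}

\subsection{Triangles}

For a triangle we use three permutations, each acting on a common register and on a private one. Let $d$ and $K$ be powers of two with
\begin{equation}\label{eq:dK}
K\ge16,\qquad K^{3200}\le d/2.
\end{equation}
Let $\sigma_1,\sigma_2,\sigma_3$ be permutations of $[d]\times[n]$ whose orbits all have size $K$. Write the points of $X=[d]\times[n]^3$ as $z=(p,y_1,y_2,y_3)$. Let $u_i$ be the permutation of $X$ that applies $\sigma_i$ to $(p,y_i)$ and fixes the other two coordinates.

A \emph{path} of length $m\ge1$ is given by a point $z_0\in X$, colours $c_1,\dots,c_m\in[3]$ with $c_t\ne c_{t+1}$, and exponents $k_1,\dots,k_m\in[K-1]$. Its points are $z_0$ and $z_t=u_{c_t}^{k_t}z_{t-1}$. It is \emph{closed} if $z_m=z_0$.

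\begin{lemma}\label{lem:bad}
Assume \eqref{eq:dK}. For every $\ell\in\N$ there are a power of two $n$, permutations $\sigma_1,\sigma_2,\sigma_3$ as above, and a set $B\subset X$ with $|B|\le11|X|/K$, such that every closed path of length at most $\ell$ has a point in $B$.
\end{lemma}

What matters is that neither $d$ nor the bound on $|B|/|X|$ depends on $\ell$. The proof is in Section \ref{sec:bad}.

\begin{proposition}\label{prop:triangle}
Let $s$ consist of three free semicircular variables. For every $a\ge0$ there is an even deterministic model with overlap at most $a$ whose limit $x$ satisfies $W_2(x,s)\le C\,2^{-a/38400}$, where $C$ is absolute.
\end{proposition}

\begin{proof}
Let $d=2^{\lfloor a/3\rfloor}$, and let $K$ be the largest power of two with $K^{3200}\le d/2$. We may assume that $a$ is large enough for $K\ge16$, since the zero model covers the other values of $a$ after enlarging $C$. Fix $\ell$ and apply Lemma \ref{lem:bad}.

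Consider the multigraph on $X$ with an edge $(z,i)$ of colour $i$ from $z$ to $u_iz$. Mark one edge in every orbit of every $u_i$, and mark all edges that meet $B$. In each colour, the proportion of marked edges is at most $23/K$.

Every simple cycle of length at most $\ell$, with orientations ignored, contains a marked edge. If it has one colour, it is an entire orbit. Otherwise its maximal monochromatic arcs are the steps of a closed path, so it meets $B$. Consequently, every nonempty closed nonbacktracking walk of length at most $\ell$ uses a marked edge.

Let $\mathbb F$ be the free group on the marked edges. Let $g_{z,i}\in L(\mathbb F)$ be the corresponding generator if $(z,i)$ is marked, and $1$ otherwise. Identify $u_i$ with its permutation matrix, and define the unitaries
$$\tilde u_i=\sum_{z\in X}E_{u_iz,z}\otimes g_{z,i}\in M_{|X|}(\mathbb C)\otimes L(\mathbb F),$$
where the $E_{z',z}$ are matrix units. Then $\|\tilde u_i-u_i\otimes1\|_2^2\le46/K$.

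We claim that every nontrivial reduced word of length at most $\ell$ in the $\tilde u_i$ has trace zero. The word defines a nonbacktracking walk from each $z\in X$. Its trace is the proportion of $z$ for which this walk is closed and the product of the labels $g^{\pm1}$ along it is $1$. Such a walk would use a marked edge, so two successive marked edges would have to cancel. Between them would lie a closed walk on unmarked edges, nonempty because there is no backtracking. We have just excluded this, and the claim follows.

Define a continuous function on the unit circle by $\varphi(e^{\sqrt{-1}\,t})=F(|t|/\pi)$ for $|t|\le\pi$. It sends Haar measure to the semicircular law. By \eqref{eq:F} and Cauchy--Schwarz, $|\varphi(\xi)-\varphi(\eta)|^2\le\pi^2|\xi-\eta|$. Hence \eqref{eq:joint} gives
$$\|\varphi(\tilde u_i)-\varphi(u_i)\otimes1\|_2^2\le\pi^2\sqrt{46/K}.$$
Let $\ell\to\infty$ along a subsequence on which the joint $*$-moments of the six unitaries converge. The $\tilde u_i$ become free Haar unitaries, so the $\varphi(\tilde u_i)$ become free semicircular elements. The limit $x$ of $H_i=\varphi(u_i)$ therefore satisfies
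$$W_2(x,s)^2\le3\pi^2\sqrt{46/K}.$$

It remains to express the $H_i$ through fermions. The even part of the algebra of three fermions is $M_2(\mathbb C)$, and even operators on disjoint sets commute. So $M_d(\mathbb C)\otimes M_n(\mathbb C)^{\otimes3}$ embeds unitally, and hence with its trace, into an even fermion algebra, with the four factors on disjoint sets. The factor $M_d(\mathbb C)$ uses $3\log_2d\le a$ fermions, and it is the only one shared by different $H_i$. Finally, $\log_2K\ge a/9600-2$, which gives the stated rate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
The lower bounds in (1) and (2) are Theorem \ref{thm:edge} with $\rho=1/\pi$. In case (3), $G_Q$ contains a path on four vertices and Theorem \ref{thm:gap} applies. Only finitely many $4\times4$ matrices occur, so the constant is absolute.

For the upper bounds, note that $W^*(s)$ is the tensor product of the algebras belonging to the components of $G_Q$. Take the models of Propositions \ref{prop:star} and \ref{prop:triangle} for the components, independently and on disjoint sets of fermions. They are even, so their joint limit is the tensor product of their limits. Under the tensor product of couplings, squared distances add. This gives (1) and (2). For the last assertion, the case $k=1$ is Proposition \ref{prop:star} with $m=0$.
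\end{proof}

\section{Proofs of the technical lemmas and comments}

\subsection{Proof of Lemma \ref{lem:decay}}\label{sec:decay}

We first need a spectral gap. It is related to Nou's non-injectivity theorem \cite{No04}, but concerns specific unitaries, so we give a direct proof with an invariant state as in \cite{Co76}.

\begin{lemma}\label{lem:sg}
Let $i\ne j$ with $|q_{i,j}|<1$, and let $w$ be an $\{i,j\}$-step. On the Hilbert space of Hilbert--Schmidt operators on $\F$, the map $\Phi(T)=\E[wTw^*]$ has norm less than $1$.
\end{lemma}

\begin{proof}
We have $\Phi\ge0$ and
$$1-\Phi=\tfrac18\sum_{r\in\{i,j\}}(1-\Ad w_r)^*(1-\Ad w_r).$$
Suppose that $\|\Phi\|=1$. Then there are Hilbert--Schmidt unit vectors $T_m$ with $w_rT_mw_r^*-T_m\to0$ for $r=i,j$. A weak$^*$ cluster point $\phi$ of the states $Z\mapsto\Tr(T_m^*ZT_m)$ on $B(\F)$ is invariant under $\Ad w_i$ and $\Ad w_j$.

Fix $n\ge1$, and put $Y_r=(1-q_{r,r})^nl_r^nl_r^{*n}$ for $r=i,j$. In the representation of Lemma \ref{lem:shift}, we have $(1-Y_r)^2=Z\otimes1$, where $Z$ is diagonal. It is compact because $(1-q)[m]_q\to1$ as $m\to\infty$. In the same representation $w_r=w_0\otimes1$, and $w_0$ has no eigenvectors since the $q$-Gaussian law has no atoms. Thus no nonzero Hilbert--Schmidt operator commutes with $w_0$. By the mean ergodic theorem, and approximation of $Z$ by finite-rank operators,
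$$\Big\|\frac1N\sum_{t=1}^Nw_0^tZw_0^{-t}\Big\|\longrightarrow0.$$
Invariance gives $\phi((1-Y_r)^2)=0$ for $r=i,j$. Hence $\phi(Y_iY_j)=1$, by Cauchy--Schwarz.

However, $l_i^{*n}l_j^n=q_{i,j}^{\,n^2}l_j^nl_i^{*n}$. So $\|Y_iY_j\|\le C^n|q_{i,j}|^{n^2}$ with $C$ independent of $n$. This is less than $1$ for large $n$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:decay}]
We first show that there are $\eta,C>0$ such that, for all $L\geq 1$,
\begin{equation}\label{eq:growth}
\E\sum_{n\le\eta L}\|P_n^2g_L\Omega\|^2\le Ce^{-\eta L}.
\end{equation}
Expand the exponentials in $g_L$ into power series. Since $\theta\|s_i\|\le1$, the sum of the terms of total degree greater than $3L$ has norm at most
$$\sum_{m>3L}\frac{L^m}{m!}\le e^{-(3-e)L}.$$
The other terms send $\Omega$ to combinations of tensors in $e_1,e_2$ of length at most $3L$.

For $0<\eta<1$, let $P$ project onto the span of the tensors in $e_1,e_2$ of length at most $3L$ that have at most $\eta L$ letters $e_2$. Then
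$$\operatorname{rank}P\le(3L+1)\sum_{n\le\eta L}\binom{3L}{n}\le(3L+1)(3e/\eta)^{\eta L}.$$
Let $\Phi$ be the map of Lemma \ref{lem:sg} for $\{1,2\}$, and let $P_\Omega$ project onto $\mathbb C\Omega$. We have
$$\E\|Pg_L\Omega\|^2=\Tr(P\,\Phi^L(P_\Omega))\le(\operatorname{rank}P)^{1/2}\|\Phi\|^L.$$
So the left side of \eqref{eq:growth} is at most
$$(3L+1)^{1/2}(3e/\eta)^{\eta L/2}\|\Phi\|^L+e^{-2(3-e)L}.$$
Since $\|\Phi\|<1$, this proves \eqref{eq:growth} for all sufficiently small $\eta$. The same argument applies to $h_M$ and the projections $P_m^3$.

Now apply Lemma \ref{lem:cross} with $i=2$ and $j=3$. Separating the terms with $n\le\eta L$ and those with $m=0$, we obtain
$$|\tau(g_L^*h_M^*g_Lh_M)|\le\sum_{n\le\eta L}\|P_n^2g_L\Omega\|^2+\|P_0^3h_M\Omega\|^2+|q_{2,3}|^{\eta L}.$$
Taking expectations proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:bad}}\label{sec:bad}

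For each colour $i$, let $T_i$ be the bipartite multigraph whose vertices are the elements of $[n]$ and the orbits of $\sigma_i$. Each pair $(p,y)\in[d]\times[n]$ is an edge, which joins $y$ to the orbit of $(p,y)$. Orbits of different colours are regarded as different.

Consider a path with points $z_t=(p_t,y_{1,t},y_{2,t},y_{3,t})$. If step $t$ has colour $i$, it \emph{uses} one orbit of $\sigma_i$. It enters that orbit along the edge $(p_{t-1},y_{i,t-1})$ and leaves along a different edge $(p_t,y_{i,t})$. The steps of colour $i$ thus form a walk in $T_i$, starting at the \emph{root} $y_{i,0}$. We use the following terms.
\begin{itemize}
\item The path is \emph{tree-like} if, for each $i$, the edges of this walk form a tree.
\item A step is \emph{repeated} if an earlier step of the path used the same orbit.
\item A path of length $m$ is \emph{slow} if it has at least $m/400$ repeated steps.
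\item A path is \emph{critical} if it is tree-like and slow, and no proper subpath is slow. A subpath consists of consecutive steps, and its repetitions are counted within it.
\item A step of a tree-like path is a \emph{return} if it crosses its entry edge in the direction of the root. Every return is repeated.
\end{itemize}

A closed walk in a tree crosses every edge an even number of times, while a single step crosses two different edges at its orbit. This has two consequences for a tree-like path.
\begin{itemize}
\item[(a)] If the path is closed, every orbit it uses is used at least twice. So the path is slow, and a shortest slow subpath is critical.
\item[(b)] If steps $r<t$ use the same orbit of colour $i$, then every orbit of colour $i$ used in $[r,t]$ is used at least twice in $[r,t]$.
\end{itemize}

The next lemma is where we use that there are only three colours.

\begin{lemma}\label{lem:returns}
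A critical path of length $m$ has at least $m/1600$ indices $t$ such that step $t$ is a return and step $t-1$ is not repeated.
\end{lemma}

\begin{proof}
Let $R\ge m/400$ be the number of repeated steps. It suffices to show that there are at least $R/2$ returns, and that at most $R/4$ indices $t$ have both steps $t-1$ and $t$ repeated.

Suppose that step $t$ is repeated but is not a return. It enters its orbit $o$ from the parent of $o$ in the rooted tree. Let $r<t$ be the last earlier step that used $o$. The walk avoids $o$ between these steps, so step $r$ left $o$ towards its parent. It therefore entered $o$ from a child and is a return. The map $t\mapsto r$ is injective. Hence there are at least $R/2$ returns.

Call a step \emph{multiple} if its orbit is used at least twice in the whole path. There are at most $2R$ multiple steps. For an interval $J$ of steps, let $n_i(J)$ be the number of its steps of colour $i$.

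Suppose that steps $t-1$ and $t$ are both repeated. Choose $r<t-1$ and $r'<t$ using the same orbits as $t-1$ and $t$, respectively. The colours differ, so $r\ne r'$. Of the intervals $[r,t-1]$ and $[r',t]$, let $J_t$ be the one with the later left end. Let $i$ be the colour of its ends, and let $j$ be the colour of the ends of the other interval.

The subpath $J_t$ is proper, so it is not slow. By (b), it has at least $n_i(J_t)/2$ repeated steps. Therefore
$$n_i(J_t)<|J_t|/200.$$
The steps of colour $i$ leave $n_i(J_t)-1$ gaps in $J_t$. In each gap the two other colours alternate, so a gap of length $g$ has at least $(g-1)/2$ steps of colour $j$. Summing over the gaps gives
$$n_j(J_t)\ge\frac{|J_t|}2-n_i(J_t)\ge99\,n_i(J_t).$$
All these steps of colour $j$ lie in the other interval, so by (b) they are multiple. Thus $J_t$ contains at least $99\,n_i(J_t)$ multiple steps.

Fix $i$, and consider all intervals $J_t$ whose ends have colour $i$. A minimal subfamily with the same union covers each step at most twice. Summing the last estimate over this subfamily shows that the union contains at most $4R/99$ steps of colour $i$. For each $t$ under consideration, one of $t-1$ and $t$ is the right end of $J_t$, and so is one of these steps. Summing over the three colours, the number of such $t$ is at most $3\cdot2\cdot4R/99<R/4$.
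\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bad}]
Fix $\ell$ and a large power of two $n$. Since $K$ divides $d$, there are permutations of $[d]\times[n]$ whose orbits all have size $K$. Choose $\sigma_1,\sigma_2,\sigma_3$ independently and uniformly among them. Let $B$ be the set of starting points of the paths of length at most $\ell$ that are critical or are not tree-like. By (a), every closed path of length at most $\ell$ meets $B$. It remains to estimate $\E|B|$.

Fix a starting point, colours and exponents for a path of length $m\le\ell$. Follow the path, and reveal each orbit, with its cyclic order, when it is first used. At a step that is not repeated, the other $K-1$ pairs of the orbit are sampled uniformly without replacement from the unrevealed pairs of that colour. For large $n$, at least $dn/2$ pairs are always available. Hence a newly sampled pair has a prescribed first coordinate with conditional probability at most $2/d$, and a prescribed second coordinate with conditional probability at most $2/n$.

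If every newly sampled pair has a second coordinate not yet seen in its colour, the revealed edges of each colour form a tree. So the path fails to be tree-like with probability at most $2(\ell K)^2/n$.

For $2\le t\le m$, let $\mathcal E_t$ be the event that the first $t-2$ steps are tree-like, that step $t-1$ is not repeated, and that $p_{t-1}$ is the first coordinate of the edge leading from $y_{c_t,t-2}$ towards the root. If $y_{c_t,t-2}$ is the root, the event does not occur. This edge is known after $t-2$ steps, and so is whether step $t-1$ is repeated. Thus $\mathcal E_t$ is determined after $t-1$ steps, and it has conditional probability at most $2/d$ given everything revealed in the first $t-2$ steps. Any $r$ prescribed events $\mathcal E_t$ therefore occur together with probability at most $(2/d)^r$.

Since $c_{t-1}\ne c_t$, the entry edge of step $t$ is $(p_{t-1},y_{c_t,t-2})$. So $\mathcal E_t$ occurs for each index $t$ counted in Lemma \ref{lem:returns}. By a union bound and \eqref{eq:dK}, the path is critical with probability at most
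$$2^m(2/d)^{m/1600}\le2^mK^{-2m}.$$
There are at most $(3K)^m$ choices of colours and exponents. As $n\to\infty$ with $d,K,\ell$ fixed,
$$\frac{\E|B|}{|X|}\le\sum_{m\ge1}\Big(\frac6K\Big)^m+o(1)\le\frac{10}K+o(1).$$
For large $n$, some choice of the permutations has $|B|\le11|X|/K$.
\end{proof}

\subsection{Comments and further questions}

The lower bounds also apply to tensor models such as those of \cite{CC21,ML19}. Suppose that two matrices have common tensor legs of total dimension $d$. Expanding one of them in an orthonormal basis of $d^2$ unitaries on those legs gives Lemma \ref{lem:exchange} with $D=d^2$. Hence Theorems \ref{thm:edge} and \ref{thm:gap} hold for arbitrary random matrices in which every pair shares dimension at most $d$, with $2^{-a}$ replaced by $d^{-2}$.

In the $\varepsilon$-free case, Theorem \ref{thm:class} decides for every graph whether $\Delta_Q(a)$ tends to zero. It gives the order of $\Delta_Q(a)$ except in case (2) when a triangle is present. For other matrices $Q$ we have proved only lower bounds. This leaves two questions.
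\begin{enumerate}
\item Is $\Delta_Q(a)$ of order $2^{-a}$ for three free semicircular variables?
\item Is Theorem \ref{thm:edge} sharp up to a constant for two variables with $0<|q_{1,2}|<1$?
\end{enumerate}

\end{document}
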